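# Batched Ranking Bandits under Arbitrary Browsing

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking bandit shows $K$ of $L$ items in each of $T$ rounds and learns from clicks. We determine its minimax regret when feedback arrives in $M$ batches and the user's browsing behavior is unknown. Items attract independently, but the user may skip positions, jump back, react to earlier clicks, or leave at any time. Examinations are hidden, the reward is any bounded function of the session, and the benchmark is the list sorted by attraction. Let $a=1/(2-2^{1-M})$. For $L\ge16K$, $T\ge K^6L$, and attraction probabilities bounded away from one, the minimax regret is

$$\widetilde\Theta\big(K^{1/(2^M-1)}L^{1-a}T^{a}\big)$$

on both static and adaptive grids. Under a standard examination condition, which covers cascades with unknown abandonment and position-based models, the factor in $K$ disappears and the rate holds for all $T\ge L$. In both classes, $\log_2\log T+\mathcal O(1)$ batches give regret $\widetilde{\mathcal O}(\sqrt{LT})$. One polynomial-time algorithm attains these rates for all rewards simultaneously.

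## 1 Introduction

In a cascading bandit (Kveton et al., 2015), the user reads a list from the top and stops at the first attractive item. The click therefore tells the learner exactly which items were examined.

Anonymous (2027) studies this model when the policy can change only between batches. Their algorithm BC-SAR uses $\mathcal O(\log T)$ batches and has an extra factor $K$ in its regret bound. Their BC-UCB removes this factor but uses $\mathcal O(L\log(1+KT/L))$ batches. They ask whether these dependences on $K$ and $L$ are necessary, and they propose finite patience and abandonment as extensions.

We study the question behind both requests: how many policy updates does learning to rank need when the browsing behavior is unknown? Once users can leave silently, an unclicked item may be unattractive or unseen. Its click rate also depends on the other items, which change at every update.

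We allow the user to follow any randomized decision tree over the positions, and we propose Batched Window Shuffling (BWS). It arranges the items in layers and shuffles overlapping windows of layers. Its lists produce sessions that are close in distribution to those of the sorted list, so it needs neither a browsing model nor a reward function. Table 1 compares the guarantees.

**Table 1:** Batch counts and leading regret terms. Rows marked † count clicks, so their rewards lie in $[0,K]$. The BC rows assume a common gap $\Delta$.

| Algorithm | Users | Batches | Regret |
|---|---|---|---|
| BC-SAR | cascade | $\mathcal O(\log T)$ | $\mathcal O(K(L-K)\log(LT)/\Delta)$ |
| BC-UCB | cascade | $\mathcal O(L\log T)$ | $\mathcal O((L-K)\log(LT)/\Delta)$ |
| CascadeKL-UCB (Vial et al., 2022) | cascade | unbatched | $\widetilde{\mathcal O}(\sqrt{LT})$ |
| RecurRank† (Li et al., 2019) | factored | unbatched | $\widetilde{\mathcal O}(K\sqrt{LT})$ |
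| BWS† | satiating (§3.2) | $\mathcal O(\log\log T)$ | $\widetilde{\mathcal O}(\sqrt{KLT})$ |
| BWS | satiating | $M$ | $\widetilde\Theta(L^{1-a}T^a)$ |
| BWS | arbitrary | $M$ | $\widetilde\Theta(K^{1/(2^M-1)}L^{1-a}T^a)$ |

This paper makes three contributions.

- We bound the regret of BWS for every static batch budget, every browsing behavior, and every bounded reward (Theorem 1).
- We prove matching lower bounds that hold even with an adaptive grid, a known user, and visible examinations (Theorem 2). Thus these three advantages together save at most logarithmic factors in the minimax rate.
- We show that $(1+o(1))\log_2\log T$ batches are necessary and sufficient for regret $\widetilde{\mathcal O}(\sqrt{LT})$ at long horizons (Corollary 3).

## 2 Related Work

Vial et al. (2022) establish the unbatched minimax rate $\widetilde\Theta(\sqrt{LT})$ for cascades. Liu et al. (2022) obtain bounds nearly independent of list length for more general problems with observed triggering. Unknown click models are treated by BatchRank (Zoghi et al., 2017), TopRank (Lattimore et al., 2018), and RecurRank (Li et al., 2019), none of which works under a batch budget. These works assume that the sorted list minimizes examination, or an analogue of this condition. Our general class drops that assumption. Their classes allow item-specific effects on examination that ours excludes.

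Comparing items by shuffling them is due to this line of work and to Radlinski & Joachims (2006). BatchRank and RecurRank split a block only at a detected gap, so a block can remain much wider than the current accuracy. TopRank peels layers from a learned partial order and can group items that it has never compared, which is risky before a long batch. Our new ingredient is a nested family of windows that avoids both problems.

For ordinary bandits, $\log\log T$ updates and the exponent $a$ come from Cesa-Bianchi et al. (2013), Perchet et al. (2016), and Gao et al. (2019). We adapt their grids. Our lower bound uses the grid-crossing events of Gao et al. and grouped instances with small attractions as in Lattimore et al. and Vial et al. Lemma 1 is a form of the Hellinger chain inequality of Jayram (2009); see also Foster et al. (2024). We prove it for completeness.

## 3 Preliminaries

### 3.1 Problem Setup

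Let $1\le K\le L$ and $T\ge\max\{L,4\}$. A list $A$ is a permutation of $[L]$ whose first $K$ entries are shown. In each round, item $i$ is attractive with probability $\mu_i$, independently across items and rounds.

Each round also draws an independent *type* from a fixed distribution on a finite set. A type specifies a decision tree. Given the attraction bits seen so far, the tree either stops or examines a new position in $[K]$. An examined item is clicked exactly when it is attractive. The *session* consists of the type and the sequence of examined bits, and $P_A$ denotes its law under list $A$. The learner sees only which items were clicked.

We label the items so that $\mu_1\ge\dots\ge\mu_L$; the learner does not know these labels. The sorted list is $A^\star(k)=k$. A reward is any function from sessions to $[0,1]$, and $f(A)$ is its mean under $P_A$. The regret satisfies

$$\mathrm{Reg}(T):=\sum_{t=1}^T\big(f(A^\star)-f(A_t)\big)\le\sum_{t=1}^T\mathrm{TV}(P_{A_t},P_{A^\star})=:\mathrm{Dist}(T).$$

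As in Li et al. (2019), we use $A^\star$ as the benchmark without assuming that it maximizes $f$. It does so in the standard click models and in our lower-bound instances.

An $M$-batch policy has endpoints $0=t_0\le t_1\le\dots\le t_M=T$. It fixes all lists of a batch before seeing any feedback from that batch. On a *static grid*, the endpoints are fixed in advance. On an *adaptive grid*, $t_m$ may depend on the feedback through $t_{m-1}$.

### 3.2 Assumptions

Except in Corollary 2, we assume $\mu_1\le\bar\mu$ for a known constant $\bar\mu\in[1/2,1)$. Let $\chi_k(A)$ be the probability that position $k$ is examined under $A$, and put $\chi_k:=\chi_k(A^\star)$. Both vanish for $k>K$. We consider two classes, each with a parameter $\kappa$.

- **Arbitrary users** ($\kappa=K$). Every type examines at least one position.
- **Satiating users** ($\kappa=1$). We have $\chi_k(A)\ge\chi_k$ for all $A$ and $k$.

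The second condition is the optimal-examination assumption of Zoghi et al. (2017). It holds for a cascade with any patience distribution, where $\chi_k(A)=\gamma_k\prod_{l<k}(1-\mu_{A(l)})$ and $\gamma_k$ is the probability that patience lasts to position $k$. It also holds for every position-based model, where $\chi_k(A)$ does not depend on $A$.

Throughout, $a:=1/(2-2^{1-M})$, so $2a-1=1/(2^M-1)$. Tildes hide powers of $M$ and $\log T$.

## 4 BWS for Static Grids

BWS maintains a *layering* $c:[L]\to\mathbb Z$. We call it *valid* if $c(j)\ge c(i)+2$ implies $\mu_i>\mu_j$. Thus items in equal or adjacent layers remain unordered.

Batch $m$ uses the width $b_m:=9(M+1-m)$. For $z\in\mathbb Z$, put $\nu(z):=|\{i:c(i)<z\}|$, and define a *window* of items and its *slots* by

$$W_z:=\{i:z\le c(i)<z+b_m\},\qquad I_z:=\{\nu(z)+1,\dots,\nu(z+b_m)\}.$$

As $z$ ranges over one residue class modulo $b_m$, the windows partition the items and their slots partition the positions. Set $\beta:=\log(2Mb_1LT)$.

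**Algorithm 1: BWS**

*Input:* batch lengths $n_1,\dots,n_M$. *Initialize:* $c\equiv0$. For $m=1,\dots,M$, stopping after round $T$:

1. Draw $n_m$ independent lists. For each list, draw a uniform shift $s$ modulo $b_m$. Then place every $W_z$ with $z\equiv s$ on $I_z$ in an independent, uniformly random order.
2. Execute the batch. For $i\in W_z$, let $N_{z,i}$ count the clicks on $i$ in rounds with $s\equiv z$.
3. Define a relation: $i\succ j$ if $c(j)\ge c(i)+2$, or if $\sqrt{N_{z,i}}-\sqrt{N_{z,j}}>2\sqrt\beta$ for some $W_z$ containing both items.
4. Set $c\leftarrow\text{Relayer}(\succ)$.

**Algorithm 2: Relayer**

*Initialize:* $U\leftarrow\varnothing$ and $d\leftarrow0$. While $U\ne[L]$:

1. Set $C\leftarrow\{j\notin U:i\not\succ j\text{ for some }i\in U\}$.
2. If $C\ne\varnothing$, set $d\leftarrow d+1$.
3. Otherwise, choose a *root* $j_0\notin U$ such that $j\not\succ j_0$ for all $j\notin U$, or any $j_0\notin U$ if none exists. Set $C\leftarrow\{j_0\}$ and $d\leftarrow d+b_1$.
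4. Set $c'(j)\leftarrow d$ for all $j\in C$, and set $U\leftarrow U\cup C$.

*Return* $c'$.

Relayer is a breadth-first search through the unresolved comparisons. Because the width drops by nine at each update, every new window lies inside a single old window, both in its items and in its slots. A heavily examined slot therefore receives only items that were compared in a heavily examined window.

### 4.1 Regret Analysis of BWS

Define

$$\Lambda:=128\,b_1^4\beta L,\qquad \ell:=\frac{32\Lambda}{1-\bar\mu}=\mathcal O\big(M^4L\log(MT)\big).$$

For a parameter $\rho\ge\kappa$, we use the grid

$$\varepsilon_1:=1,\qquad \varepsilon_{m+1}^2:=\frac{\max\{\varepsilon_m,\kappa\varepsilon_m^2\}}{\rho},\qquad n_m:=\left\lceil\frac{\ell\rho}{\varepsilon_m}\right\rceil.\tag{1}$$

**Theorem 1 (BWS regret).** *Let $M\ge2$ and $\rho=\max\{\kappa^{2a-1}(T/\ell)^a,\kappa^3\}$. With grid (1), BWS finishes within $M$ batches. For every user in the class with parameter $\kappa$ and every reward,*

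$$\mathbb E[\mathrm{Reg}(T)]\le\mathbb E[\mathrm{Dist}(T)]\le2M\big(\kappa^{1/(2^M-1)}\ell^{1-a}T^a+\kappa^3\ell\big)+1.$$

*Proof sketch.* Shuffling preserves the order of attraction probabilities for every decision tree (Lemma 3). The squared error of a window is inversely proportional to its examination rate. Nesting makes this rate cancel when errors are weighted by examinations (Lemma 4 and Proposition 1). The weighted error controls the Hellinger distance between sessions (Lemma 1). That distance in turn controls how far the current examination rates can be from those of $A^\star$. Grid (1) solves the resulting recursion. The full proof is in Appendix A.3. □

**Corollary 1 (Square-root regret).**

*(i) For $M=1+\lceil\log_2\log_2(KT)\rceil$, the bound in Theorem 1 is*

$$\mathcal O\big(\sqrt{LT\log T}\,(\log\log T)^3\big)+\widetilde{\mathcal O}(\kappa^3L).$$

*(ii) For $M=1+\lceil2\log_2\kappa\rceil+\lceil\log_2\log_2(2T)\rceil$ and $\rho=2\max\{\sqrt{T/\ell},\kappa\}$, BWS has expected regret $\widetilde{\mathcal O}(\sqrt{LT}+\kappa L)$.*

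**Corollary 2 (Number of clicks).** *Let the user be satiating, let $\mu\in[0,1]^L$ be unrestricted, and let $f$ be the expected number of clicks. Suppose $f(A^\star)\le V$ for a known $V\in[1,K]$. Use the grid of Theorem 1 with $\kappa=1$ and with $\Lambda/V$ in place of $\ell$. Then*

$$\mathbb E[\mathrm{Reg}(T)]\le4M\big(\Lambda^{1-a}(VT)^a+\Lambda\big)+V.$$

**Remark 1.** With $M$ as in Corollary 1(i), this bound is $\widetilde{\mathcal O}(\sqrt{VLT})$. The case $V=1$ covers every cascade instance with any unknown patience distribution. The case $V=K$ covers unknown position bias and matches, up to logarithms, the unbatched $\Omega(\sqrt{KLT})$ bound of Lattimore et al. (2018, Theorem 2).

## 5 Lower Bounds for Adaptive Grids

**Theorem 2 (Regret lower bound).** *Let $M\ge2$, $L\ge16K$, and $T\ge\kappa^2L$. The class with parameter $\kappa$ contains a user and a reward with the following property. For every $M$-batch policy on an adaptive grid, some $\mu\in[0,1/2]^L$ gives*

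$$\mathbb E[\mathrm{Reg}(T)]\ge2^{-14}M^{-2}\kappa^{1/(2^M-1)}L^{1-a}T^a.$$

*This holds even if the policy knows the user and the reward and observes entire sessions. For $\kappa=1$, the user is the ordinary cascade.*

*Proof sketch.* We hide slightly better items at $M$ gap scales. Some batch must cross one of $M$ time thresholds before the corresponding scale can be detected. To obtain the factor in $K$, we use a user who reads on only after clicking the first item. The first batch then yields $\mathcal O(1)$ examinations per round, although the reward of a good list depends on all $K$ positions. The full proof is in Appendix A.4. □

**Corollary 3 (Regret–batch tradeoff).** *Let $L\ge16K$, $T\ge\kappa^6L$, and $2\le M\le\log T$. In each class, the minimax regret on both static and adaptive grids is*

$$\widetilde\Theta\big(\kappa^{1/(2^M-1)}L^{1-a}T^a\big).$$

*If also $T\ge L^2$, the number of batches necessary and sufficient for regret $\widetilde{\mathcal O}(\sqrt{LT})$ is $(1+o(1))\log_2\log T$.*

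For arbitrary users, two batches thus give $\widetilde\Theta((KL)^{1/3}T^{2/3})$, and three give $\widetilde\Theta(K^{1/7}L^{3/7}T^{4/7})$.

## 6 Conclusion

At long horizons, ranking under unknown browsing needs asymptotically the same number of batches as an ordinary bandit. List length has a polynomial cost at each fixed batch budget, but its exponent roughly halves with every added batch. For satiating users, this cost is absent.

The results leave logarithmic gaps, and the constants are not optimized. For arbitrary users, we have not determined the full tradeoff when $T<K^6L$. Correlated attractions and benchmarks other than the sorted list are outside our analysis.

## A Technical Analysis

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $x_i$ | $\sqrt{\mu_i}$ |
| $h(A)$ | Squared Hellinger distance $\sum_\omega\big(\sqrt{P_A(\omega)}-\sqrt{P_{A^\star}(\omega)}\big)^2$ |
| $\mathcal A_m$ | Lists that batch $m$ can draw, given the past |
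| $h_m$ | $\max_{A\in\mathcal A_m}h(A)$ |
| $\underline\chi_k^m$ | $\min_{A\in\mathcal A_m}\chi_k(A)$ |
| $X_z$ | Expected number of examined slots in $I_z$ in one round, given the past and $s\equiv z$ |
| $p_{z,i}$ | Click probability of $i\in W_z$ under the same conditioning |

Since $A^\star(k)=k$, we identify position $k$ with item $k$ when writing inclusions between sets of slots and sets of items.

### A.2 Session Loss Decomposition

Cauchy–Schwarz gives the first inequality below. The triangle inequality in $\ell_2$ gives $|\sqrt{\chi_k}-\sqrt{\chi_k(A)}|\le\sqrt{h(A)}$, and hence the second:

$$\mathrm{TV}(P_A,P_{A^\star})\le\sqrt{h(A)},\qquad \chi_k\le2\chi_k(A)+2h(A).\tag{2}$$

**Lemma 1 (Session distance).** *For every user and every list $A$,*

$$h(A)\le\frac8{1-\bar\mu}\sum_{k=1}^K\chi_k\,(x_{A(k)}-x_k)^2.$$

Lemmas 1–4 are proved in Appendix A.5.

### A.3 Proof of Theorem 1: BWS Regret Upper Bound

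Let $\mathcal E$ be the event that

$$\Big|\sqrt{N_{z,i}}-\sqrt{n_mp_{z,i}/b_m}\Big|\le\sqrt\beta$$

for every complete batch $m$, every window $W_z$ of that batch, and every $i\in W_z$.

**Lemma 2 (Uniform confidence).** $\mathbb P(\mathcal E^c)\le1/T$.

**Lemma 3 (Shuffle comparison).** *If $i,j\in W_z$ and $\mu_i\ge\mu_j$, then*

$$\sqrt{p_{z,i}}-\sqrt{p_{z,j}}\ge\sqrt{\frac{X_z}{8|W_z|}}\,(x_i-x_j).$$

Call $\succ$ *sound* if $i\succ j$ implies $\mu_i>\mu_j$.

**Lemma 4 (Window nesting).** *Let $m<M$. Suppose that the layering $c$ of batch $m$ is valid and that the relation $\succ$ formed after this batch is sound. Then $c'=\mathrm{Relayer}(\succ)$ is valid. Moreover, for every nonempty window $W'$ of batch $m+1$, with slots $I'$, there is a window $W_z$ of batch $m$ such that:*

*(a) $W'\subseteq W_z$ and $I'\subseteq I_z$.*

*(b) If $\delta>0$ and $x_i-x_j\le\delta$ for all $i,j\in W_z$ with $i\not\succ j$, then $|x_j-x_k|\le b_m\delta$ for all $j\in W'$ and $k\in I'$.*

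**Proposition 1 (Examination-weighted error).** *On $\mathcal E$, for every complete batch $m<M$ and every $A\in\mathcal A_{m+1}$,*

$$\sum_{k=1}^K\underline\chi_k^m\,(x_{A(k)}-x_k)^2\le\frac\Lambda{n_m}.\tag{3}$$

*If every type examines at least one position, then also*

$$\max_k\,(x_{A(k)}-x_k)^2\le\frac\Lambda{n_1}.\tag{4}$$

*Proof.* The initial layering is valid. Suppose the layering of batch $m$ is valid. On $\mathcal E$, the inequality $\sqrt{N_{z,i}}-\sqrt{N_{z,j}}>2\sqrt\beta$ implies $p_{z,i}>p_{z,j}$. Lemma 3 then gives $\mu_i>\mu_j$. Thus $\succ$ is sound, and Lemma 4 shows that the next layering is valid. By induction, Lemma 4 applies at every update.

If $i,j\in W_z$ and $i\not\succ j$, then on $\mathcal E$,

$$\sqrt{n_m/b_m}\,\big(\sqrt{p_{z,i}}-\sqrt{p_{z,j}}\big)\le4\sqrt\beta.$$

By Lemma 3, $x_i-x_j\le\delta_z$, where

$$\delta_z^2:=\frac{128\,\beta\,b_m|W_z|}{n_mX_z}$$

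and $\delta_z:=\infty$ if $X_z=0$.

Fix $A\in\mathcal A_{m+1}$ and a shift that produces it. Each position $k$ lies in the slots of one window $W'$ of this shift, and $A(k)\in W'$. Let $z(k)$ index the old window that Lemma 4 assigns to $W'$. Then

$$k\in I_{z(k)},\qquad |x_{A(k)}-x_k|\le b_m\delta_{z(k)}.$$

Also, $\sum_{k\in I_z}\underline\chi_k^m\le X_z$. In particular, windows with $X_z=0$ contribute nothing to (3). Grouping positions by $z(k)$ bounds the left side of (3) by

$$\sum_{z:X_z>0}X_z\,b_m^2\delta_z^2\le\frac{128\beta b_m^3}{n_m}\sum_z|W_z|=\frac{128\beta b_m^4L}{n_m}\le\frac\Lambda{n_m}.$$

The equality holds because each item lies in exactly $b_m$ windows.

For (4), every nonempty window of batch 1 equals $[L]$ and has $X_z\ge1$. Lemma 4(b) therefore gives $(x_j-x_k)^2\le128\beta b_1^3L/n_1\le\Lambda/n_1$ for every item $j$ and slot $k$ of a common window in batch 2. By repeated use of Lemma 4(a), every later window lies in a window of batch 2, in both items and slots. This proves (4). □

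**Proposition 2 (Loss on the grid).** *If $\rho\ge\kappa$ and grid (1) has $n_M\ge T$, then $\mathbb E[\mathrm{Dist}(T)]\le2M\ell\rho+1$.*

*Proof.* We first show that $h_m\le\varepsilon_m^2$ on $\mathcal E$ for every executed batch $m\ge2$. Grid (1) gives $\ell/n_m\le\varepsilon_m/\rho$, and the constant in Lemma 1 equals $\ell/(4\Lambda)$.

For a satiating user, $\chi_k\le\underline\chi_k^m$. Lemma 1 and (3) then give

$$h_{m+1}\le\ell/n_m\le\varepsilon_m/\rho\le\varepsilon_{m+1}^2.$$

For an arbitrary user, Lemma 1 and (4) give $h_2\le K\ell/n_1\le K/\rho=\varepsilon_2^2$. For $m\ge2$, (2) gives $\chi_k\le2\underline\chi_k^m+2h_m$. Insert this in Lemma 1, and apply (3) to the first term and (4) to the second. By induction,

$$h_{m+1}\le\frac\ell{2n_m}+\frac{K\ell}{2n_1}h_m\le\frac{\varepsilon_m+K\varepsilon_m^2}{2\rho}\le\varepsilon_{m+1}^2.$$

By (2), each round of batch $m\ge2$ contributes at most $\varepsilon_m$ to $\mathrm{Dist}(T)$ on $\mathcal E$. The same holds for $m=1$, since $\varepsilon_1=1$. As $\rho\ge\kappa$, all $\varepsilon_m$ are at most one. Each batch therefore contributes at most $n_m\varepsilon_m\le\ell\rho+1\le2\ell\rho$. By Lemma 2, $\mathcal E^c$ adds at most one to the expectation. □

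*Proof of Theorem 1.* For any $\rho\ge\kappa$, recursion (1) has the property

$$\varepsilon_m\le1/\kappa\quad\Longrightarrow\quad\rho\varepsilon_{m+1}=\sqrt{\rho\varepsilon_m}\ \text{ and }\ \varepsilon_{m+1}\le1/\kappa.\tag{5}$$

Since $\rho\ge\kappa^3$, we have $\varepsilon_2=\sqrt{\kappa/\rho}\le1/\kappa$. Hence $\rho\varepsilon_m=(\kappa\rho)^{2^{1-m}}$ for $m\ge2$. Using $2^{1-M}=(2a-1)/a$, we obtain

$$n_M\ge\ell\rho^2(\kappa\rho)^{-2^{1-M}}=\ell\big(\rho/\kappa^{2a-1}\big)^{1/a}\ge T.$$

Proposition 2 completes the proof. □

*Proof of Corollary 1.* For (i), we have $2a-1\le2^{1-M}\le1/\log_2(KT)$. Therefore

$$\kappa^{2a-1}\ell^{1-a}T^a\le\sqrt{\ell T}\,(KT)^{2a-1}\le2\sqrt{\ell T}.$$

Substituting $\ell$ and $M$ in Theorem 1 gives the claim.

For (ii), $\rho\ge2\kappa$, so $\varepsilon_m^2$ at least halves while $\varepsilon_m>1/\kappa$. Thus (5) applies from $m=1+\lceil2\log_2\kappa\rceil$ onward. At that index, $\rho\varepsilon_m\le2T$. After $\lceil\log_2\log_2(2T)\rceil$ further square roots, $\rho\varepsilon_M\le2$. Hence $n_M\ge\ell\rho^2/2\ge T$, and Proposition 2 applies. □

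*Proof of Corollary 2.* Proposition 1 does not use the bound $\bar\mu$. Write $\ell'=\Lambda/V\ge1$. On $\mathcal E$, every $A\in\mathcal A_{m+1}$ satisfies

$$f(A^\star)-f(A)\le\sum_k\chi_k(\mu_k-\mu_{A(k)})\le2\sum_k\chi_kx_k(x_k-x_{A(k)})\le2\sqrt{V\Lambda/n_m}\le2V\varepsilon_{m+1}.$$

The first step uses satiation. The third uses Cauchy–Schwarz, $\sum_k\chi_k\mu_k\le V$, and (3). In batch 1 and on $\mathcal E^c$, each round costs at most $V$. On $\mathcal E$, each batch therefore costs at most $4V\ell'\rho=4\Lambda\rho$, where $\rho=\max\{(VT/\Lambda)^a,1\}$. The grid reaches $T$ as in the proof of Theorem 1. Summing over batches and adding $VT\,\mathbb P(\mathcal E^c)\le V$ proves the bound. □

### A.4 Proof of Theorem 2: Regret Lower Bound

We prove the bound with constant $2^{-12}$ in two cases.

- **Cascade** ($\kappa=1$). The reward is one if a click occurs. Put $q=K$.
- **Gated cascade** ($\kappa=K\ge16$). The user examines position 1 and leaves if it is unattractive. Otherwise, the user clicks it and runs a cascade on positions $2,\dots,K$. The reward is one if two clicks occur. Put $q=K-1$.

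For arbitrary users with $K<16$, the first case suffices, because $K^{1/(2^M-1)}<4$.

**Scales.** Put $\rho=\kappa^{2a-1}(T/L)^a$. Since $T\ge\kappa^2L$, we have $\rho\ge\kappa$. In this proof, define

$$\varepsilon_1=1,\qquad\varepsilon_j=(\kappa\rho)^{2^{1-j}}/\rho\quad(2\le j\le M),\qquad s_j=L\rho/\varepsilon_j.$$

The $\varepsilon_j$ are nonincreasing, $s_1\le\dots\le s_M=T$, and

$$\varepsilon_2^2s_1=\kappa L,\qquad\varepsilon_j^2s_{j-1}=L\quad(j\ge3).\tag{6}$$

**Prior.** Let $p=1/(8K)$ and $\theta_j=\varepsilon_j/(8M)$. Fix $q$ disjoint groups of $N=\lfloor L/(2q)\rfloor$ items each, so that $L/4\le qN\le L/2$.

Independently, each group is *null* with probability $1/2$. Otherwise, draw a uniform scale $j\in[M]$ and a uniform item of the group. This item is *planted* and has attraction $p(1+\theta_j)$. In the gated case, one independent uniform item outside the groups is the *key* and has attraction $1/2$. All remaining items have attraction $p$.

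Let $\mathbb P$ be the joint law of the instance and the interaction. For a grouped item $i$, let $\mathbb P_{0,i}$ condition on its group being null. Let $\mathbb P_{j,i}$ condition on $i$ being planted at scale $j$. Then

$$\mathbb P_{0,i}\le2\,\mathbb P.\tag{7}$$

We write $\operatorname{avg}_i$ for the average over the $qN$ grouped items.

**One-round regret.** Every list satisfies

$$f(A^\star)-f(A)\ge\frac p4\sum_{i\text{ planted and not shown}}\theta_{j(i)},\tag{8}$$

where $j(i)$ is the scale of $i$.

To prove this, first consider the cascade, or the gated cascade with the key in position 1. There are at most $q$ planted items. We can therefore insert the missing ones in place of shown items of attraction $p$, ending at a list of value $f(A^\star)$. Inserting $i$ gains at least $\frac12p\theta_{j(i)}(1-2pK)=\frac38p\theta_{j(i)}$, which gives (8).

In the remaining case, the key is not first, so $f(A)\le2p$. Also, $f(A^\star)\ge\frac12qp(1-qp)\ge\frac7{16}qp$. Since $q\ge15$, the difference is at least $qp/4$, and (8) follows.

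**Crossing events.** Let $J=\min\{j:t_j\ge s_j\}$. Let $\mathcal H_j$ consist of the policy's internal randomness and the sessions in batches $1,\dots,\min\{j,J\}-1$. For $j\ge2$, these batches end before $s_{j-1}$. Whether a batch is included is determined at its start.

The history $\mathcal H_j$ determines the event $\{J=j\}$. On that event, it also determines all lists through round $\lceil s_j\rceil$. Let $F_i$ be the fraction of rounds $t\le\lceil s_J\rceil$ in which $i$ is shown. Then

$$Z_{j,i}:=\mathbf 1\{J=j\}(1-F_i)\in[0,1]$$

is a function of $\mathcal H_j$. By (7) and $\sum_iF_i\le K$,

$$\sum_{j=1}^M\operatorname{avg}_i\mathbb E_{0,i}[Z_{j,i}]=1-\operatorname{avg}_i\mathbb E_{0,i}[F_i]\ge1-\frac{2K}{qN}\ge\frac12.\tag{9}$$

**Information.** Let $Y_{j,i}$ count the examinations of $i$ in $\mathcal H_j$, and put $Y_j=\sum_iY_{j,i}$. We claim that

$$\varepsilon_j^2\,\mathbb E[Y_j]\le2KL.\tag{10}$$

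We have $Y_1=0$ and $Y_j\le Ks_{j-1}$ for $j\ge2$. By (6), this proves (10) except when $j=2$ in the gated case.

In that case, the length and lists of the first batch are independent of the instance. The first item of each list is therefore attractive with probability at most $2p+1/L$. Each round has at most $1+K(2p+1/L)\le2$ examinations in expectation. Thus $\mathbb E[Y_2]\le2s_1$, and (6) again gives (10).

Now condition on the key and the other groups, apply the chain rule for KL divergence, and average using convexity. Since $\mathrm{kl}(p,p(1+\theta_j))\le2p\theta_j^2$, this gives

$$\mathrm{KL}\big(\mathbb P_{0,i}^{\mathcal H_j},\mathbb P_{j,i}^{\mathcal H_j}\big)\le2p\theta_j^2\,\mathbb E_{0,i}[Y_{j,i}].$$

By (7) and (10), the average of the right side over $i$ is at most

$$\frac{4p\theta_j^2\,\mathbb E[Y_j]}{qN}\le\frac1{16M^2}.$$

Pinsker's and Jensen's inequalities bound the average total variation distance by $1/(4M)$. With (9), this yields

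$$\sum_{j=1}^M\operatorname{avg}_i\mathbb E_{j,i}[Z_{j,i}]\ge\frac14.$$

**Total regret.** Item $i$ is planted at scale $j$ with probability $1/(2MN)$, and $\theta_js_j=L\rho/(8M)$. By (8) and $pq\ge1/16$,

$$\mathbb E[\mathrm{Reg}(T)]\ge\sum_{j,i}\frac1{2MN}\cdot\frac p4\,\theta_js_j\,\mathbb E_{j,i}[Z_{j,i}]\ge\frac{pq\,L\rho}{256M^2}\ge\frac{L\rho}{2^{12}M^2}.$$

Some instance has regret at least this average, and $L\rho=\kappa^{2a-1}L^{1-a}T^a$. □

*Proof of Corollary 3.* If $T\ge\kappa^6L$, then $\kappa^3L\le L^{1-a}T^a$. Theorems 1 and 2 therefore match up to logarithms.

Now suppose $T\ge L^2$ and that $M\le\log T$ batches give regret at most $\sqrt{LT}(\log T)^C$. Theorem 2 gives $(T/L)^{a-1/2}\le2^{14}(\log T)^{C+2}$. Since $a-1/2\ge2^{-M-1}$ and $T/L\ge\sqrt T$, it follows that $2^M=\Omega(\log T/\log\log T)$. Corollary 1(i) supplies the matching number of batches. □

### A.5 Proofs of Auxiliary Results

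*Proof of Lemma 1.* Fix a type. For a node $v$ of its tree, let $u_v\in[0,1]$ be half the squared Hellinger distance between the laws of the continuation from $v$ under $A^\star$ and $A$. At a leaf, $u_v=0$.

At an internal node, let $(p_y)$ and $(q_y)$ be the laws of the examined bit under $A^\star$ and $A$. Let $u_0,u_1$ be the values at its children, and put

$$e_v=1-\sum_y\sqrt{p_yq_y},\qquad\bar u=\sum_yp_yu_y,\qquad\sigma^2=\sum_yp_y(u_y-\bar u)^2.$$

By Cauchy–Schwarz,

$$\begin{aligned}u_v&=e_v+\sum_y\sqrt{p_yq_y}\,u_y\\&=e_v+(1-e_v)\bar u+\sum_y\sqrt{p_y}\,(\sqrt{q_y}-\sqrt{p_y})(u_y-\bar u)\\&\le\bar u+e_v+\sigma\sqrt{2e_v}.\end{aligned}$$

The function $\psi(u)=u+u^2$ is increasing and 3-Lipschitz on $[0,1]$. Since $3\sigma\sqrt{2e_v}\le\sigma^2+\frac92e_v$, we get

$$\psi(u_v)\le\psi(\bar u)+\sigma^2+8e_v=\sum_yp_y\psi(u_y)+8e_v.$$

Iterating bounds $u_{\rm root}$ by eight times the expected sum of $e_v$ along the path under $A^\star$. At a node that examines position $k$, with $j=A(k)$,

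$$2e_v=(x_j-x_k)^2\left[1+\frac{(x_j+x_k)^2}{(\sqrt{1-\mu_j}+\sqrt{1-\mu_k})^2}\right]\le\frac{(x_j-x_k)^2}{1-\bar\mu}.$$

The type has the same law under both lists, so $h(A)$ is the average of $2u_{\rm root}$ over types. The lemma follows. □

*Proof of Lemma 2.* Given the past, $N_{z,i}$ is binomial with parameters $n_m$ and $p_{z,i}/b_m$. The Chernoff bound and $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$ show that each condition in $\mathcal E$ fails with probability at most $2e^{-\beta}$. Each batch has at most $b_1L$ conditions. A union bound gives $\mathbb P(\mathcal E^c)\le2Mb_1Le^{-\beta}=1/T$. □

*Proof of Lemma 3.* Take $i\ne j$, and condition throughout on the past and on $s\equiv z$. Let $\mathcal D$ consist of the type, the unordered pair of positions holding $i$ and $j$, and the positions and bits of all other items.

The data $\mathcal D$ determine whether the user reaches either of the two positions, and which one comes first. For each possible bit $y$ at that first position, they also determine whether the user would later reach the other. Let $u$ be the probability of reaching at least one of the two positions. Let $u_y\le u$ be the probability of reaching both when the first bit is set to $y$.

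Given $\mathcal D$, the two placements of $i$ and $j$ are equally likely and independent of their bits. Hence the probability $\eta_i$ that $i$ is examined satisfies

$$\eta_i=\tfrac12\big[u+(1-\mu_j)u_0+\mu_ju_1\big]\in[u/2,u],\qquad p_{z,i}=\mu_i\eta_i.$$

The same formulas hold with $i$ and $j$ exchanged. The terms in $\mu_i\mu_j$ cancel in the difference, so

$$p_{z,i}-p_{z,j}=\tfrac12(u+u_0)(\mu_i-\mu_j),\qquad\sqrt{p_{z,i}}+\sqrt{p_{z,j}}\le\sqrt u\,(x_i+x_j).$$

It follows that $\sqrt{p_{z,i}}-\sqrt{p_{z,j}}\ge\frac12\sqrt u\,(x_i-x_j)$. This also holds trivially if $u=0$ or $x_i=0$.

Applying the bounds on $\eta$ to each pair $\{i,l\}\subseteq W_z$ shows that $\eta_l\le2\eta_i$. Thus $X_z=\sum_{l\in W_z}\eta_l\le2|W_z|\eta_i\le2|W_z|u$, which completes the proof. □

*Proof of Lemma 4.* We proceed in four steps.

**Step 1: Properties of the new layering.** A sound relation is acyclic, so Relayer always finds a root with the required property. Its output satisfies the following.

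- **(P1)** If $c'(j)\ge c'(i)+2$, then $i\succ j$. Otherwise, $j$ would have entered layer $c'(i)+1$.
- **(P2)** Every non-root $j$ has a *parent* $i$ with $i\not\succ j$ and $c'(i)=c'(j)-1$. This follows from the definition of $C$ and (P1).
- **(P3)** A root $j_0$ is alone in its layer, and the preceding $b_1-1$ layers are empty. Moreover, $j\not\succ j_0$ whenever $c'(j)\ge c'(j_0)$.

By (P1) and soundness, $c'$ is valid.

**Step 2: Slots and true ranks.** Consider any valid layering $c$. If $c(k)\le z-2$, then item $k$ is more attractive than all $L-\nu(z)$ items in layers $z$ and later, so $k\le\nu(z)$. If $c(k)\ge z+1$, then it is less attractive than all $\nu(z)$ items in layers before $z$, so $k>\nu(z)$. For a window of width $b$, applying these facts at $z$ and $z+b$ gives

$$\{k:z+1\le c(k)\le z+b-2\}\subseteq I_z\subseteq\{k:z-1\le c(k)\le z+b\}.\tag{11}$$

**Step 3: Variation across layers.** Let $S=\{j:d\le c'(j)\le d+q\}$ be nonempty, where $q+2<b_1$. Put $S^+=\{j:d-2\le c'(j)\le d+q\}$. Suppose $\phi:S^+\to\mathbb R$ satisfies

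$$i\not\succ j\quad\Longrightarrow\quad\phi(j)\le\phi(i)+1.\tag{12}$$

We claim that

$$\max_S\phi-\min_S\phi\le q+3.\tag{13}$$

Let $C_0$ be the first nonempty layer in $S^+$, put $F=\max_{C_0}\phi$, and fix $j\in S$. By (P3), no later layer in $S^+$ contains a root. Following parents therefore leads from $j$ to $C_0$ in at most $q+2$ steps, all within $S^+$. By (12), $\phi(j)\le F+q+2$.

If $C_0$ has index $d-2$, then (P1) and soundness give $j\not\succ i$ for all $i\in C_0$. Otherwise, the layer before $C_0$ is empty. Then $C_0$ is a root layer by (P2), and (P3) gives the same conclusion. In both cases, (12) yields $F\le\phi(j)+1$. This proves (13).

**Step 4: Nesting.** Let $W'$ start at index $z'$, and write $b'=b_{m+1}=b_m-9$. Define

$$B=\{j:z'-1\le c'(j)\le z'+b'\},\qquad B^+=\{j:z'-3\le c'(j)\le z'+b'\}.$$

Applying (11) to $c'$ gives $W'\cup I'\subseteq B$.

By the definition of $\succ$, the function $\phi=c$ satisfies (12) on all of $[L]$. Apply (13) with $S=B^+$ and $q=b'+3$. The old layering varies by at most $b'+6=b_m-3$ on $B^+$. For $z=\min_{B^+}c-1$, we therefore have

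$$z+1\le c(k)\le z+b_m-2\qquad\text{for all }k\in B^+.$$

By (11), $B^+\subseteq W_z\cap I_z$. This proves (a).

Under the hypothesis of (b), the function $\phi(j)=-x_j/\delta$ satisfies (12) on $B^+\subseteq W_z$. Apply (13) with $S=B$ and $q=b'+1$. Then $x$ varies by at most $(b'+4)\delta\le b_m\delta$ on $B$. Since $W'\cup I'\subseteq B$, this proves (b). □
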